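\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\numberwithin{equation}{section}

\title{Sharp Minimax Regret for Smoothed Online Learning\\ of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smoothed online learning, contexts are chosen adaptively but must have density at most $1/\sigma$ relative to a base measure. For realizable $K$-class linear classification on the unit ball of $\R^d$, Block and Simchowitz gave an efficient algorithm with regret logarithmic in $T/\sigma$ and quadratic in $K$, and conjectured that the quadratic dependence can be avoided. We determine the minimax regret of this problem, including its leading constant. Up to lower-order terms it is
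\[
\frac{(K-1)d-1}{2}\,\log_2\frac{T}{\sigma d}.
\]
For every fixed $K$, our algorithm attains this value in time polynomial in $d$, $T$ and $\log(1/\sigma)$. For growing $K$, it comes within a factor $1+\varepsilon$ and an additive $O_\varepsilon(K^2d\log K)$ in time $\sigma^{-\varepsilon}\poly(K,d,T,\log(1/\sigma))$. No separation between the classes is assumed. Our lower bound also corrects the earlier guarantees: the dimension must multiply $\log(T/\sigma)$. The main tools are a prior built from spanning trees, which accommodates weight vectors at unrelated scales, and an adversary that bisects the version space.
\end{abstract}
\tableofcontents

\section{Introduction}

Linear classifiers are easy to learn from independent examples and impossible to learn from adversarial ones. Even when a single halfspace labels every example correctly, an adversary can keep splitting the set of consistent halfspaces and force a mistake in a constant fraction of the $T$ rounds \cite{Lit88}. This strategy needs unlimited precision. The \emph{smoothed} model \cite{RST11,HRS20,HRS21} takes that precision away by requiring each context to have conditional density at most $1/\sigma$ relative to a base measure.

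Block and Simchowitz \cite{BS22} studied realizable linear classification when the base measure is uniform on the unit ball of $\R^d$. For an efficient cutting-plane algorithm they stated a regret bound of $O(d\log d+\log(T/\sigma))$. Running one copy for each pair of classes, they stated $O(K^2d\log d+K^2\log(KT/\sigma))$ for $K$ classes, and conjectured that the factor $K^2$ comes only from this reduction. Two questions arise. What is the true coefficient of $\log(T/\sigma)$, and how much computation does it take to attain it? We answer the first exactly and give efficient algorithms that match the answer.

\paragraph{Contributions.} Put $N=2+T/(\sigma d)$ and $D=(K-1)d-1$. The number $D$ counts the parameters that remain after a common translation and a common scaling of the weight vectors are removed. We prove the following bounds on expected regret, and the first three upper bounds also with high probability.
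\begin{itemize}
\item For halfspaces, $\frac{d-1}{2}\log_2N+O(d\sqrt{\log N})$ in time $\poly(d,T)$, without knowledge of $\sigma$ (Theorem~\ref{thm:binary}).
\item For arbitrary $K$-class targets, $\frac D2\log_2N+O(Kd\sqrt{\log K\log KN})$, in time polynomial in $d$, $T$ and $\log(1/\sigma)$ for each fixed $K$ (Theorem~\ref{thm:main}).
\item In time $\poly(K,d,T)$, the same bound plus $O(Kd\log\kappa)$, where $\kappa$ is the aspect ratio of the target's weight vectors (Theorem~\ref{thm:aspect}).
\item For arbitrary targets and any fixed $\varepsilon>0$, the bound $(1+\varepsilon)\frac D2\log_2N+O_\varepsilon(K^2d\log K)$ in time $N^\varepsilon\poly(K,d,T,\log N)$ (Corollary~\ref{cor:poly}).
\item A lower bound with leading term $\frac D2\log_2N$ for every learner (Theorem~\ref{thm:lower}).
\end{itemize}
The coefficient of $\log(T/\sigma)$ is therefore linear in $K$, which confirms the conjecture for the leading term. It is also linear in $d$, so the two bounds of \cite{BS22} quoted above cannot hold as stated; Remark~\ref{rem:error} locates the error. One question stays open here: whether regret $O(Kd\log KN)$, uniformly over targets, is attainable in time polynomial in all of $K$, $d$, $T$ and $\log(1/\sigma)$. We next place these results among earlier work.

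\paragraph{Smoothed Online Learning.} Covering arguments give logarithmic dependence on $1/\sigma$ for general classes \cite{HRS20,HRS21,BDGR22}, also under the logarithmic loss \cite{BHS23}. For linear classifiers they take time exponential in $Kd$, and they do not identify constants. The known oracle-efficient algorithms for general classes have regret polynomial in $1/\sigma$ \cite{BDGR22,HHSY22,VBRS26}.

\paragraph{Mistake Bounds under a Margin.} Guruganesh, Liu, Schneider and Wang \cite{GLSW21} efficiently achieve $O(K^2d\log(d/\gamma))$ mistakes when contexts stay at distance $\gamma$ from the pairwise boundaries. For a target fixed in advance, smoothness and a union bound supply such a margin. This gives expected regret $O(K^2d\log(KdT/\sigma))$, the best valid efficient guarantee for arbitrary targets that we know of. Halving in $\R^{Kd}$ is linear in $K$, but its margin is measured against the norm of the whole weight matrix. Smoothness does not control that margin, because two weight vectors may be arbitrarily close.

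\paragraph{Bayesian Prediction.} Our algorithm is a variant of Bayesian logistic regression \cite{KN04}. Foster et al.\ \cite{FKLMS18} implement that method by log-concave sampling and derive a margin mistake bound from it. Paying half a mistake per bit of information is also classical \cite{HKS94,CFHHSW97}. The new elements here are a multiscale family of log-concave models, an analysis under smoothness that preserves the leading constant, and the matching adversary.

\medskip
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:tools} states our two main tools. Section~\ref{sec:binary} gives the algorithm, its guarantee for halfspaces, and the lower bound. Section~\ref{sec:multi} treats $K$ classes. The appendices contain complete proofs.

\section{Preliminaries}\label{sec:prelim}

Let $K,d\ge2$, and let $\mu_d$ be the uniform distribution on the unit ball of $\R^d$.

\begin{definition}
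Let $0<\sigma\le1$. A distribution $p$ on the unit ball is \emph{$\sigma$-smooth} if $dp/d\mu_d\le1/\sigma$. It is \emph{$\sigma$-slab-smooth} if
\[
p\{x:|\ip vx|\le s\}\le s\sqrt d/\sigma\qquad\text{for all unit vectors $v$ and all $s\ge0$.}
\]
\end{definition}

The horizon $T$ is known. In round $t$, Nature uses the history to choose a distribution, draws $x_t$ from it, and picks $y_t\in[K]$. The learner sees $x_t$, predicts $\hat y_t$ using fresh randomness, and then sees $y_t$. The adversary is smooth, or slab-smooth, if all its distributions are.

We always assume \emph{realizability}: almost surely some $W=(w_1,\dots,w_K)$ satisfies $y_t=\arg\max_i\ip{w_i}{x_t}$ for all $t$, with ties going to the smallest index. As in \cite{BS22}, labels may be chosen adaptively, so $W$ may depend on the whole run. The regret is $\Reg_T=\sum_t\mathbf 1\{\hat y_t\ne y_t\}$. Halfspaces are the case $K=2$.

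\begin{remark}[Slab-smoothness is weaker]\label{rem:slab}
One-dimensional marginals of $\mu_d$ have density at most $\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$. Hence $\sigma$-smooth implies $\sigma$-slab-smooth. Our upper bounds need only the latter, which is a variant of the directional smoothness of \cite{BS22}. A worst-case point perturbed uniformly in a ball of radius $r$ is only $r^d$-smooth, but it is $r$-slab-smooth.
\end{remark}

\begin{remark}[Repeated weight vectors]\label{rem:distinct}
Say that $W$ \emph{explains} the run if its vectors are distinct and $\ip{w_{y_t}-w_j}{x_t}\ge0$ for all $t,j$. Unless all labels equal $1$, such a $W$ exists. Indeed, a realizing tuple then contains two different vectors. A class whose vector repeats an earlier one never occurs as a label. Move each such vector to its own new point on the segment between those two vectors; its score never exceeds the maximum.
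\end{remark}

\paragraph{Notation.} Throughout,
\[
D=(K-1)d-1,\qquad N=2+\frac T{\sigma d},\qquad L=\ln(KN),\qquad \beta=\sqrt{L\ln K},
\]
so that $\ln K\le\beta\le L$. Norms are Euclidean, and $\theta_{ij}=(w_i-w_j)/\|w_i-w_j\|$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. Running times count arithmetic operations on real numbers.

\section{Two Technical Workhorses}\label{sec:tools}

Our first tool bounds the marginal likelihood of the data whenever the target is well conditioned in one of the learner's coordinate systems. The second supplies a list of coordinate systems, one of which suits any given target. Both use the scales
\[
A=K^4Ne^\beta,\qquad R=A\sqrt d.
\]

\subsection{An Abstract Evidence Bound}

A \emph{block} is a set $B\subseteq[K]$ of $k\ge2$ classes. Put $n=(k-1)d$ and write $u\in\R^n$ as $(u_1,\dots,u_{k-1})$ with $u_e\in\R^d$.

\begin{definition}\label{def:chart}
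A \emph{chart} on $B$ is a family of maps $v_{ij}(u)=\sum_e\alpha_{ij,e}u_e$, for $i\ne j$ in $B$, with $|\alpha_{ij,e}|\le1$ and $v_{ji}=-v_{ij}$. It \emph{fits} $W$ with \emph{distortion} $\kappa\ge1$ if there are $u^\circ\in\R^n$ and numbers $c_{ij}\ge1$ with
\[
1\le\|u^\circ_e\|\le\kappa\ \text{ for all }e,\qquad
\|v_{ij}(u^\circ)-c_{ij}\theta_{ij}\|\le\frac1{2R}\ \text{ for all }i\ne j\text{ in }B.
\]
\end{definition}

Given a chart and $u$, the likelihood of a label $y\in B$ at $x$ is $\phi(m_y(u,x))$, where
\[
m_y(u,x)=\min_{j\in B\setminus\{y\}}\ip{v_{yj}(u)}x,\qquad\phi(z)=\frac1{1+Ke^{-z}}.
\]
This likelihood is log-concave in $u$. A \emph{prior} on $B$ first draws one of finitely many \emph{components}, each a chart together with a scale $\rho\ge1$, and then draws $u\sim\mathcal N(0,\rho^2I_n)$. The \emph{evidence} after $t$ rounds is
\[
Z_t^B=\E_{\rm prior}\prod_{s\le t:\ y_s\in B}\phi(m_{y_s}(u,x_s)).
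\]

\begin{lemma}[Evidence Lemma]\label{lem:evidence}
Fix a block, a prior on it, and a $\sigma$-slab-smooth adversary. There is a random variable $X\ge0$ with $\E e^X\le e^d$ such that the following holds on every run. Suppose that $W$ explains the run, and that a component of prior weight $\varpi$ fits $W$ with distortion $\kappa$ and has scale $\rho\in[\kappa A,2\kappa A]$. Then
\[
\ln\frac1{Z_T^B}\le(n-1)\ln N+C\Big(n\beta+n\ln\kappa+\ln\frac1\varpi+X\Big).
\]
\end{lemma}

\begin{proof}[Proof sketch]
We compare the prior with a thin tube along the ray through $u^\circ$. The tube is thin in only $n-1$ directions, which gives the leading term. Parameters in the tube lose likelihood only on contexts near a decision boundary. Because $W$ is chosen in hindsight, we count those contexts through an exponential moment under the prior. See Appendix~\ref{app:evidence}.
\end{proof}

\subsection{A Spanning-Tree Lemma}

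The obvious chart is $v_{ij}(u)=u_i-u_j$, with $u_K=0$. Its distortion can be huge. For example, if $\|w_i\|=\epsilon^i$ with $\epsilon$ tiny, the target behaves like a decision list of halfspaces, and every scale affects the labels. The next lemma removes this difficulty without adding parameters.

\begin{lemma}\label{lem:tree}
Let $g=\lceil\log_2(4KR)\rceil$, so that $g\le13\ln(KdN)$. For a block of size $k$ there is an explicit list of at most $(k^2g)^k$ charts such that every tuple of distinct vectors is fitted by one of them with distortion $2$.
\end{lemma}

\begin{proof}[Proof sketch]
Use the edges of a minimum spanning tree of the weight vectors as coordinates, and normalize each difference by the longest edge on its tree path. Minimality keeps the normalized differences away from zero. Large gaps between edge lengths can be shortened with almost no change in any direction $\theta_{ij}$, so few scales need to be listed. Shortening gaps in this way is a standard device for metric spaces of large spread. See Appendix~\ref{app:tree}.
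\end{proof}

The \emph{tree prior} is uniform on this list and has scale $\rho=2A$. The \emph{flat prior} on $[K]$ uses the obvious chart at scales $\rho=2^s$, $1\le s\le2T$, with weights proportional to $1/(s(s+1))$. The flat prior does not depend on $\sigma$.

\section{Warmup with Halfspaces}\label{sec:binary}

All our upper bounds use Algorithm~\ref{alg}. For halfspaces it needs only one block.

\begin{algorithm}[h]
\caption{Prediction from Evidence}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} blocks such that every two classes share a block, and a prior on each. Write $Z_t=\prod_BZ_t^B$.
\For{$t=1,\dots,T$}
\State Receive $x_t$. For each $y$, let $Z_t(y)$ be the value $Z_t$ would take if $y_t=y$.
\State Estimate each $Z_t(y)$ within a factor $e^{\pm1/T}$. Normalize the estimates to a probability vector $\hat p_t$.
\State Draw $\tilde y_t$ from a distribution giving each $y$ probability at least $1+\frac12\log_2\hat p_t(y)$.
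\State Predict $1$ if all earlier labels were $1$, and $\tilde y_t$ otherwise. Observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:binary}
Let $K=2$ and let the adversary be $\sigma$-slab-smooth. With the flat prior, Algorithm~\ref{alg} runs in time $\poly(d,T)$ and, with probability at least $1-\delta$,
\[
\Reg_T\le\frac{d-1}2\log_2N+C\sqrt{\ln N}\,\Big(d+\ln\frac1\delta\Big).
\]
\end{theorem}

\paragraph{Computational Efficiency.} Each component contributes an integral of a log-concave function, which can be approximated in randomized polynomial time. The running time is thus the number of components times a polynomial.

\begin{proof}[Proof sketch]
The ratios $Z_t(y)/Z_{t-1}$ sum to at most one, and the prediction rule errs with probability at most $\frac12\log_2(1/\hat p_t(y_t))$. The error probabilities therefore telescope to about $\frac12\log_2(1/Z_T)$, which Lemma~\ref{lem:evidence} bounds. See Appendix~\ref{app:upper}.
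\end{proof}

\paragraph{Lower Bound.} The leading constant cannot be improved. We state the lower bound for all $K$.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $d\ge3$ and $\sigma\le1/2$. There is a realizable $\sigma$-smooth adversary against which every learner has
\[
\E\Reg_T\ge\frac12\min\Big\{\frac T2,\ D\log_2N-CD\ln(KL)\Big\}-2.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Start with a small ball of targets around a pyramid over a parabola. The edge directions of this pyramid determine it up to translation and scaling. It follows that, after $m$ bisections of the version space, a fraction of about $2^{-m/D}$ of all contexts nearly bisects it again. The adversary plays these as often as smoothness allows and labels them by coin flips. In the other rounds it plays contexts that reveal almost nothing. See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[The bounds stated in \cite{BS22}]\label{rem:error}
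Integrating Theorem~5 of \cite{BS22} over the failure probability would give expected regret $34\log T+O_{d,\sigma}(1)$ for halfspaces. This contradicts Theorem~\ref{thm:lower} for $d\ge70$. Their $K$-class Theorem~11 fails in the same way when $d$ is large relative to $K$. The error lies in their Lemma~4, which bounds the measure of the disagreement region by the volume and surface area of the version space. For the version space $\{w:|w_i|\le\epsilon w_1\text{ for }i\ge2\}$, the first quantity is of order $\epsilon$, while the other two are $O_d(\epsilon^{d-2})$.
\end{remark}

\section{Beyond Two Classes}\label{sec:multi}

We now let $K$ be arbitrary. The results of this section are proved in Appendix~\ref{app:upper}.

\subsection{The Minimax Regret}

The tree prior treats all classes jointly, whatever their scales. This gives our main theorem.

\begin{theorem}\label{thm:main}
Let the adversary be $\sigma$-slab-smooth, with $\sigma$ known. With the single block $[K]$ and the tree prior, Algorithm~\ref{alg} runs in time $(K^2g)^K\poly(K,d,T,\log N)$ and, with probability at least $1-\delta$,
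\[
\Reg_T\le\frac{(K-1)d-1}2\log_2N+C\beta\Big(Kd+\ln\frac1\delta\Big).
\]
If $d\ge3$, $\sigma\le1/2$ and $T\ge2D\log_2N$, the minimax expected regret against $\sigma$-smooth adversaries is
\[
\frac{(K-1)d-1}2\log_2N\ \pm\ O\big(Kd\sqrt{\ln K\ln KN}\big).
\]
\end{theorem}

The remainder is of lower order whenever $\ln N/\ln K\to\infty$, uniformly in $d$. In particular, there is no term $d\log d$.

\subsection{Running Time Polynomial in the Number of Classes}

The flat prior already attains the optimal leading term for each fixed target with distinct vectors. Define the \emph{aspect ratio} $\kappa(W)=\max_{i\ne j}\|w_i-w_j\|/\min_{i\ne j}\|w_i-w_j\|$.

\begin{theorem}\label{thm:aspect}
Let the adversary be $\sigma$-slab-smooth. With the single block $[K]$ and the flat prior, Algorithm~\ref{alg} runs in time $\poly(K,d,T)$. With probability at least $1-\delta$, every $W$ that explains the run satisfies
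\[
\Reg_T\le\frac D2\log_2N+C\beta\Big(Kd+\ln\frac1\delta\Big)+CKd\ln\kappa(W).
\]
\end{theorem}

For a guarantee that is uniform over targets, smaller blocks trade mistakes for time.

\begin{theorem}\label{thm:blocks}
Let $2\le r\le K$ and let the adversary be $\sigma$-slab-smooth, with $\sigma$ known. With suitable blocks of size at most $r$ and tree priors, Algorithm~\ref{alg} runs in time $(r^2g)^r\poly(K,d,T,\log N)$ and, with probability at least $1-\delta$,
\[
\Reg_T\lesssim\frac{K^2d}r\ln(KN)+\frac{K^2}{r^2}\ln\frac1\delta.
\]
\end{theorem}

Letting $r$ grow with $\ln N$ confines the factor $K^2$ to a term independent of $T$ and $\sigma$.

\begin{corollary}\label{cor:poly}
For each fixed $\varepsilon\in(0,1]$ there is an algorithm, given $\sigma$, with running time $N^\varepsilon\poly(K,d,T,\log N)$ and
\[
\E\Reg_T\le(1+\varepsilon)\frac D2\log_2N+O_\varepsilon(K^2d\ln K)
\]
against every $\sigma$-slab-smooth adversary.
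\end{corollary}

\subsection{Affine Classifiers}

\begin{corollary}\label{cor:affine}
Suppose the adversary is $\sigma$-smooth and is realizable by $\arg\max_i(\ip{w_i}x+b_i)$. After mapping $x$ to $(x,1)/\sqrt2$, all our upper bounds hold with $(d,\sigma)$ replaced by $(d+1,\sigma/4)$.
\end{corollary}

\appendix

\section{Standard Facts}

\begin{fact}[Donsker--Varadhan]\label{f:dv}
For probability measures $P,Q$ and a $Q$-integrable function $F$, we have $\E_QF\le\KL(Q\|P)+\ln\E_Pe^F$.
\end{fact}

\begin{fact}[Log-concave integration \cite{AK91,LV06}]\label{f:int}
Let $h:\R^n\to\R$ be convex and given by an evaluation oracle. Suppose $\{h\le\min h+1\}$ contains a ball of radius $1/M$ and lies in the ball of radius $M$ about the origin. With probability $1-\delta$, one can approximate $\int e^{-h}$ within a factor $e^{\pm\epsilon}$ in time $\poly(n,1/\epsilon,\log M,\log(1/\delta))$.
\end{fact}

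\begin{fact}[{\cite[Section 5]{LV07}}]\label{f:lc}
A nonconstant affine function of a uniform point of a convex body has a log-concave density. A log-concave density on $\R$ with standard deviation $\varsigma$ is at most $1/\varsigma$.
\end{fact}

\begin{fact}\label{f:quad}
If $z$ is standard Gaussian and $\Sigma\succeq0$ is nonzero, then $\PP(z^\top\Sigma z\le\epsilon\tr\Sigma)\le\sqrt{e\epsilon}$.
\end{fact}
\begin{proof}
Normalize $\tr\Sigma=1$. Then $\E e^{-sz^\top\Sigma z}=\det(I+2s\Sigma)^{-1/2}\le(2s)^{-1/2}$. Apply Markov's inequality with $s=1/(2\epsilon)$.
\end{proof}

\section{Proofs from Section~\ref{sec:tools}}

\subsection{Proof of Lemma~\ref{lem:evidence}}\label{app:evidence}

Let $P$ be the prior, viewed as the joint law of the component and $u$. For each chart define
\begin{gather*}
z_{ij}(u,x)=\ip{v_{ij}(u)}x,\qquad
\psi(u,x)=\min\Big\{1,\ K^2\max_{i\ne j}e^{-|z_{ij}(u,x)|}\Big\},\\
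G=\{u:\|v_{ij}(u)\|\ge R/2\text{ for all }i\ne j\},\qquad
\Psi(u)=\mathbf 1_G(u)\sum_{t=1}^T\psi(u,x_t).
\end{gather*}
Thus $\Psi$ is a soft count of the contexts near a boundary. Put $X=\ln\E_Pe^{\beta\Psi}\ge0$.

\paragraph{Step 1: the exponential moment.} Fix a chart and $u\in G$. Write $\E_t,\PP_t$ for conditioning on the history before round $t$. Slab-smoothness gives
\[
\E_te^{-|z_{ij}(u,x_t)|}=\int_0^\infty e^{-s}\,\PP_t(|z_{ij}(u,x_t)|\le s)\,ds\le\frac{2\sqrt d}{\sigma R}=\frac2{\sigma A}.
\]
Summing over unordered pairs, $\E_t\psi(u,x_t)\le K^4/(\sigma A)\le e^{-\beta}d/T$. Since $e^{\beta s}\le1+e^\beta s$ on $[0,1]$, we obtain $\E e^{\beta\Psi(u)}\le(1+d/T)^T\le e^d$. This also holds for $u\notin G$. By Fubini's theorem, $\E e^X\le e^d$.

\paragraph{Step 2: a comparison distribution.} From now on fix the run, the component in the statement, and the point $u^\circ$ of Definition~\ref{def:chart}. Let $Q$ select this component and set $u=\Lambda u^\circ+\xi$. Here $\Lambda$ is uniform on $[R,2R]$, and $\xi$ is an independent centered Gaussian on $(u^\circ)^\perp$ with covariance $I/K$.

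The differential entropy of $u$ is $\ln(R\|u^\circ\|)+\frac{n-1}2\ln(2\pi e/K)$, and $R\|u^\circ\|\ge A$. Moreover $\E_Q\|u\|^2\le4A^2\kappa^2n+n\le5n\rho^2$. Hence $H:=\KL(Q\|P)$ satisfies
\begin{align}
H&\le\ln\frac1\varpi+\frac n2\ln(2\pi\rho^2)+\frac{5n}2-\ln A-\frac{n-1}2\ln\frac{2\pi e}K\notag\\
&\le\ln\frac1\varpi+(n-1)\ln A+n\ln\kappa+n\ln K+4n\notag\\
&\le(n-1)\ln N+Cn\beta+n\ln\kappa+\ln\frac1\varpi.\label{eq:H}
\end{align}

\paragraph{Step 3: the loss in one round.} Fix $\Lambda$ and a round with $y_t\in B$, and put $\bar u=\Lambda u^\circ$. Each $v_{ij}(\bar u)$ is within distance $1$ of $\Lambda c_{ij}\theta_{ij}$. Since $W$ explains the run and $\|x_t\|\le1$,
\[
a:=m_{y_t}(\bar u,x_t)\ge-1,\qquad\|v_{ij}(\bar u)\|\ge R-1\ge3R/4.
\]
The coefficients of a chart lie in $[-1,1]$. So $\zeta_{ij}=z_{ij}(\xi,x_t)$ is a centered Gaussian of variance at most $1$, and $\E\|v_{ij}(\xi)\|^2\le d$.

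Let $\ell_t(u)=-\ln\phi(m_{y_t}(u,x_t))$. We have $e^{-m_{y_t}(u,x_t)}\le e^{-a}\sum_je^{-\zeta_{y_tj}}$ and $\E e^{-\zeta_{ij}}\le2$. Also $-a\le2-|a|$, and $a$ is one of the numbers $z_{ij}(\bar u,x_t)$. Jensen's inequality therefore gives
\[
\E_\xi\ell_t(u)\le\ln(1+2K^2e^{-a})\le\ln(1+15s),\qquad s:=K^2\max_{i\ne j}e^{-|z_{ij}(\bar u,x_t)|}.
\]
The last logarithm is at most $15s$, and it is also at most $\ln(16K^2)\le6\ln K$. Consequently
\begin{equation}\label{eq:loss}
\E_\xi\ell_t(u)\le22\ln K\cdot\psi(\bar u,x_t).
\end{equation}

By Markov's inequality and a union bound, $\PP_\xi(u\notin G)\le\frac{K^2}2\cdot\frac{16d}{R^2}\le\frac14$. For a pair attaining the maximum in $s$, we have $\PP(|\zeta_{ij}|>2)\le\frac14$. Outside these two events, $u\in G$ and $\psi(u,x_t)\ge e^{-2}\psi(\bar u,x_t)$. Thus $\psi(\bar u,x_t)\le15\,\E_\xi[\mathbf 1_G(u)\psi(u,x_t)]$. Combining this with \eqref{eq:loss}, averaging over $\Lambda$ and summing over rounds,
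\[
\E_Q\sum_{t:\,y_t\in B}\ell_t(u)\le330\ln K\cdot\E_Q\Psi.
\]

\paragraph{Step 4: conclusion.} Apply Fact~\ref{f:dv} to $F=-\sum_{t:y_t\in B}\ell_t$ and then to $F=\beta\Psi$:
\[
\ln\frac1{Z_T^B}\le H+330\ln K\cdot\E_Q\Psi\le H+\frac{330\ln K}\beta(H+X).
\]
Substitute \eqref{eq:H}, and use $\ln K\le\beta$ and $\ln K\ln N\le\beta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Since $e^\beta\le KN$, we have $4KR\le K^8N^2d$. This gives the stated bound on $g$.

Choose a spanning tree on $B$, with each edge oriented from its smaller to its larger endpoint, and index the coordinates $u_e$ by its edges. For each edge choose $r_e\in\{2^{-a}:a=0,\dots,kg-1\}$. Let $P_{ij}$ be the tree path from $i$ to $j$ and set
\[
v_{ij}(u)=\frac{\sum_{e\in P_{ij}}\pm r_eu_e}{\max_{e\in P_{ij}}r_e},
\]
with a plus sign when the path follows the orientation of $e$. This is a chart. By Cayley's formula there are $k^{k-2}(kg)^{k-1}\le(k^2g)^k$ choices.

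Given distinct vectors $(w_i)_{i\in B}$, take a Euclidean minimum spanning tree. For an oriented edge $e=(i,j)$ write $w_i-w_j=l_eo_e$, with $l_e>0$ and $\|o_e\|=1$. Number the edges so that $l_1\ge\dots\ge l_{k-1}$. Put $\epsilon=2^{-g}$ and define
\[
l'_1=1,\qquad l'_{e+1}=l'_e\max\{l_{e+1}/l_e,\ \epsilon\}.
\]
For $f\le e$ we have
\begin{equation}\label{eq:ratio}
|l'_e/l'_f-l_e/l_f|\le\epsilon.
\end{equation}
Indeed, if no intermediate ratio was changed, the two quotients agree. Otherwise both lie in $[0,\epsilon]$.

Let $r_e$ be the power of two with $r_e\le l'_e<2r_e$. These values are allowed because $\epsilon^{k-2}\le l'_e\le1$, and they are nonincreasing in $e$. Set $u^\circ_e=(l'_e/r_e)o_e$, so that $1\le\|u_e^\circ\|<2$.

Fix $i\ne j$ and let $f$ be the smallest index on $P_{ij}$. Then
\[
v_{ij}(u^\circ)=\frac{l'_f}{r_f}\sum_{e\in P_{ij}}\pm\frac{l'_e}{l'_f}o_e,\qquad
\frac{w_i-w_j}{l_f}=\sum_{e\in P_{ij}}\pm\frac{l_e}{l_f}o_e.
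\]
Put $c_{ij}=(l'_f/r_f)\|w_i-w_j\|/l_f$. By \eqref{eq:ratio}, $\|v_{ij}(u^\circ)-c_{ij}\theta_{ij}\|\le2k\epsilon\le1/(2R)$. Finally $\|w_i-w_j\|\ge l_f$, since otherwise replacing $f$ by $\{i,j\}$ would give a shorter spanning tree. Hence $c_{ij}\ge1$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{From Evidence to Mistakes}

\begin{lemma}\label{lem:predict}
Algorithm~\ref{alg} is well defined. Its running time is the total number of components times $\poly(K,d,T,\log\rho_{\max})$, up to factors polylogarithmic in that number. For any $\lambda\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-2\delta$,
\[
\Reg_T\le\frac{1+\lambda}2\log_2\frac1{Z_T}+\frac1\lambda\ln\frac1\delta+4.
\]
\end{lemma}

\begin{proof}
\emph{The prediction rule exists.} Only labels with $\hat p_t(y)>1/4$ require positive probability. Suppose there are $j\ge1$ of them; then $j\le3$. By concavity their requirements sum to at most $j(1-\frac12\log_2j)\le1$.

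\emph{Running time.} Up to a known factor, a component contributes $\int e^{-h}$, where
\[
h(u)=\frac{\|u\|^2}{2\rho^2}+\sum_{s:\,y_s\in B}\ln\big(1+Ke^{-m_{y_s}(u,x_s)}\big).
\]
This function is convex because each $m_y$ is concave. The sum is nonnegative and $T\sqrt K$-Lipschitz, and $h(0)\le T\ln(1+K)$. So Fact~\ref{f:int} applies with $M=\rho\poly(K,T)$. Compute each integral within a factor $e^{\pm1/(TK^2)}$, which suffices for the at most $K^2$ blocks that we use. Choose the failure probabilities to sum to $e^{-T}$.

\emph{Telescoping.} Fix $x$, and fix a chart and a parameter in every block. Let $\bar m_y$ be the minimum of the scores $m_y$ over the blocks containing $y$. The product of the likelihoods of $y$ in those blocks is at most $\phi(\bar m_y)$. Any two classes share a block, so antisymmetry gives $\bar m_y+\bar m_{y'}\le0$ for $y\ne y'$.

Let $m=\max_y\bar m_y$. If $m\le0$, then $\sum_y\phi(\bar m_y)\le K/(K+1)$. If $m>0$, then $1+Ke^m\ge e^m+K$, and so
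\[
\sum_y\phi(\bar m_y)\le\phi(m)+(K-1)\phi(-m)=1-\frac K{e^m+K}+\frac{K-1}{1+Ke^m}\le1.
\]
Integrating against the product of the priors and past likelihoods gives $\sum_yZ_t(y)\le Z_{t-1}$. When all estimates are accurate, it follows that $\hat p_t(y_t)\ge e^{-2/T}Z_t/Z_{t-1}$.

Let $q_t$ be the probability that $\tilde y_t\ne y_t$, given the history, $x_t$, $y_t$ and $\hat p_t$. Then $q_t\le\frac12\log_2(1/\hat p_t(y_t))$. With accurate estimates, therefore,
\[
\sum_tq_t\le\frac12\log_2\frac1{Z_T}+\frac1{\ln2}.
\]

\emph{Concentration.} Since $e^\lambda-1\le\lambda+\lambda^2$, iterated conditioning shows that
\[
\E\exp\Big(\lambda\sum_t\mathbf 1\{\tilde y_t\ne y_t\}-(\lambda+\lambda^2)\sum_tq_t\Big)\le1.
\]
Apply Markov's inequality, and note that the last line of the algorithm adds at most one mistake. The claimed bound fails with probability at most $\delta+e^{-T}$. This is at most $2\delta$ unless $\delta<e^{-T}$, in which case the bound exceeds $T$ and holds trivially.
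\end{proof}

\subsection{Proofs of Theorems~\ref{thm:binary}, \ref{thm:main}, \ref{thm:aspect} and \ref{thm:blocks}}

If all labels equal $1$, the algorithm makes no mistakes. Otherwise Remark~\ref{rem:distinct} supplies a $W$ that explains the run. By Markov's inequality, the variable of Lemma~\ref{lem:evidence} satisfies $X\le d+\ln(1/\delta)$ with probability at least $1-\delta$. Below, the total failure probability is $3\delta$, and replacing $\delta$ by $\delta/3$ changes only constants. The algorithm does not depend on $\delta$, so integrating each tail bound gives the corresponding bound in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tree}, some component of the tree prior fits $W$ with distortion $2$. Since $\ln L\le\sqrt L\lesssim\beta$, its weight satisfies
\[
\ln(1/\varpi)\le k\ln(k^2g)\lesssim k(\ln K+\ln L+d)\lesssim n\beta.
\]
For any block with the tree prior, Lemma~\ref{lem:evidence} thus gives
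\begin{equation}\label{eq:treeZ}
\ln(1/Z_T^B)\le(n-1)\ln N+C(n\beta+X).
\end{equation}
For $B=[K]$ we have $n-1=D$. Apply Lemma~\ref{lem:predict} with $\lambda=\beta/L$. Then $\lambda D\ln N\le D\beta$ and $1/\lambda=\beta/\ln K\le2\beta$, which proves the upper bound. The minimax statement follows from Remark~\ref{rem:slab} and Theorem~\ref{thm:lower}, since $\ln(KL)\lesssim\beta$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:aspect} and \ref{thm:binary}]
Put $\kappa=\kappa(W)$. The point $u_i^\circ=(w_i-w_K)/\min_{a\ne b}\|w_a-w_b\|$ shows that the obvious chart fits $W$ with distortion $\kappa$. Let
\[
s=\lceil\log_2(\kappa A)\rceil\le\log_2N+C(\beta+\ln\kappa).
\]
If $s>2T$, the claimed bound exceeds $T$ once its constant is large enough. Otherwise the flat prior contains the scale $2^s\in[\kappa A,2\kappa A]$, with $\ln(1/\varpi)\le2\ln(s+1)\lesssim\beta+\ln\kappa$. Lemmas~\ref{lem:evidence} and \ref{lem:predict}, again with $\lambda=\beta/L$, prove Theorem~\ref{thm:aspect}. For $K=2$ we have $\kappa=1$ and $\beta\lesssim\sqrt{\ln N}$, which gives Theorem~\ref{thm:binary}.
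\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Split $[K]$ into at most $4K/r$ nonempty groups of size at most $\lfloor r/2\rfloor$. Take as blocks all unions of two groups. There are at most $\min\{K^2,8K^2/r^2\}$ blocks. With probability at least $1-\delta$, every block has $X\le d+\ln(K^2/\delta)$. By \eqref{eq:treeZ}, each then has $\ln(1/Z_T^B)\lesssim rdL+\ln(1/\delta)$. Sum over the blocks and apply Lemma~\ref{lem:predict} with $\lambda=1$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $a=\varepsilon/2$ and $r_0=aL/(7\ln(K/a))$. Apply the inequality $x^r\le(r/a)^re^{ax}$ with $x=\ln(KdN)$. For $r\le\min\{K,r_0\}$ it gives
\[
(r^2g)^r\le(13r^3/a)^r(KdN)^a\le(K/a)^{7r}(KdN)^a\le(KdN)^\varepsilon.
\]
If $r_0\ge K$, use Theorem~\ref{thm:main}. Since $D\ge Kd/4$, the AM--GM inequality bounds its remainder by $\varepsilon\frac D2\log_2N+O_\varepsilon(Kd\ln K)$.

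If $r_0<K$, use Theorem~\ref{thm:blocks} with $r=\max\{2,\lfloor r_0\rfloor\}\ge r_0/2$. The running time is polynomial when $r=2$, and is covered by the display otherwise. The expected regret is $O(K^2dL/r_0)=O_\varepsilon(K^2d\ln K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
The lifted sequence is realizable by a linear classifier, so it suffices to check slab-smoothness. For a unit vector $(v,b)$, consider the event $|\ip vx+b|\le\sqrt2s$. If $\|v\|\ge1/2$, the density bound in Remark~\ref{rem:slab} bounds its probability by $2\sqrt2s\sqrt d/\sigma$. If $\|v\|<1/2$, then $|\ip vx+b|>(\sqrt3-1)/2$, so the event is empty unless $s>1/4$. In both cases its probability is at most $4s\sqrt{d+1}/\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix we fix
\[
\tau=\frac1{100K^3},\quad p=\frac{\tau^2}{200},\quad\eta=\frac1{4L},\quad\eta'=\frac1{8KN},\quad
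\gamma=\frac\tau{\sqrt{2\ln(8K/(p\eta'))}}.
\]
Note that $\eta<1/5$, $\eta'\le\eta/2$, $\gamma\le\tau$ and $1/\gamma\lesssim K^3\sqrt L$.

\subsection{A Rigid Configuration}

Identify $\R^3$ with the first three coordinates of $\R^d$. Let $t_i=i/K$ and define $W^0$ by
\[
w_i^0=(1,t_i,t_i^2)\quad(i<K),\qquad w_K^0=0.
\]
All pairwise distances lie in $[1/K,\sqrt3]$. The \emph{edges} are the pairs $(i,K)$ for $i<K$ and $(i,i+1)$ for $i<K-1$. There are fewer than $2K$ of them. Attach to them the points
\[
z_{(i,K)}=(-t_i^2,\,2t_i,\,-1),\qquad z_{(i,i+1)}=(1-t_it_{i+1},\,t_i+t_{i+1},\,-1),
\]
which have norm at most $\sqrt6$. At these points a class $j<K$ has score $-(t_j-t_i)^2$ and $1-(t_j-t_i)(t_j-t_{i+1})$, respectively. So at $z_e$ the two ends of $e$ tie, and they exceed every other class by at least $1/K^2$.

Let $V_0$ be the set of $W$ such that $w_K=0$, the first coordinate of $w_1$ is $1$, and $\|W-W^0\|\le\gamma$. This is a ball of dimension $D$. For an edge $e=(i,j)$, let $\nu_e$ be the unit vector along $w_i^0-w_j^0$. For $W\in V_0$ write
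\[
w_i-w_j=\alpha_e(W)\,\big(\nu_e+b_e(W)\big),\qquad b_e(W)\perp\nu_e.
\]
Since $w_i-w_j$ is within $2\gamma$ of $w_i^0-w_j^0$, we have $1/(2K)\le\alpha_e\le2$ and $\|b_e\|\le4K\gamma$.

\begin{lemma}\label{lem:rigid}
For $W,W'\in V_0$, we have $\|W-W'\|\le8K^{3/2}\max_e\|b_e(W)-b_e(W')\|$.
\end{lemma}

\begin{proof}
Put $h_i=w_i-w_i'$, and $h_e=h_i-h_j$ for $e=(i,j)$. Let $\Pi_e$ be the projection onto $\nu_e^\perp$, and let $\epsilon=\max_e\|\Pi_eh_e\|$.

The first coordinate axis is orthogonal to $\nu_{(i,i+1)}$, and $h_1$ has first coordinate $0$. Hence every $h_i$ has first coordinate at most $(K-2)\epsilon$ in absolute value. The edge $(i,K)$ gives $h_i=aw_i^0+\Pi_{(i,K)}h_i$ for a scalar $a$. Comparing first coordinates shows that $|a|\le(K-1)\epsilon$. Therefore $\|h_i\|\le2K\epsilon$ and $\|h_e\|\le4K\epsilon$.

Let $\Delta$ be the maximum in the statement. The identity
\[
\Pi_eh_e=\alpha_e(W)\big(b_e(W)-b_e(W')\big)+\ip{h_e}{\nu_e}\,b_e(W')
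\]
gives $\epsilon\le2\Delta+16K^2\gamma\epsilon\le2\Delta+\epsilon/2$. So $\epsilon\le4\Delta$, and $\|W-W'\|\le\sqrt K\cdot2K\epsilon\le8K^{3/2}\Delta$.
\end{proof}

\subsection{Splitting and Idle Contexts}

Let $V\subseteq V_0$ be convex with positive $D$-dimensional volume, and let $W$ be uniform on $V$. Let $P_V(y\mid x)$ be the probability that $y$ is the unique maximizer of $\ip{w_y}x$. Call $x$ \emph{splitting} if two labels have $P_V(y\mid x)\ge1/2-\eta$. Call it \emph{idle} if some label has $P_V(y\mid x)\ge1-\eta'$. No context is both.

\begin{lemma}\label{lem:split}
Let $\omega=(\vol V/\vol V_0)^{1/D}$ and $\Gamma=20000K^3/(p^2\eta\gamma)$. Under $\mu_d$, the idle contexts have measure at least $1/2$, and the splitting contexts have measure at least $\omega/\Gamma$.
\end{lemma}

\begin{proof}
Both sets are invariant under positive scaling, so we may use standard Gaussian measure in place of $\mu_d$.

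Say that $W$ is \emph{typical for $x$} if $|\ip{w_i-w_i^0}x|\le\tau$ for all $i$. Call $x$ \emph{calm} if $W$ is typical for $x$ with probability at least $1-\eta'$. Let $x$ be standard Gaussian on any subspace. A fixed $W\in V_0$ is atypical for $x$ with probability at most $2Ke^{-\tau^2/(2\gamma^2)}=p\eta'/4$. By Fubini's theorem and Markov's inequality, $x$ is calm with probability at least $1-p/4$.

\emph{Idle contexts.} Let $x$ be standard Gaussian on $\R^d$. Some pair has $|\ip{w_i^0-w_j^0}x|\le2\tau$ with probability at most $\frac{K^2}2\cdot2K\tau=1/100$. If no pair does, all typical $W$ give $x$ the same label. If $x$ is also calm, it is idle. This proves the first claim.

\emph{Choosing an edge.} Let $W'$ be an independent copy of $W$. A ball of radius $\gamma\omega/2$ has volume $2^{-D}\vol V$, so $\E\|W-W'\|^2\ge\gamma^2\omega^2/8$. By Lemma~\ref{lem:rigid}, for some edge $e=(i,j)$ the covariance $\Sigma$ of $b_e(W)$ satisfies
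\[
\tr\Sigma=\frac12\E\|b_e(W)-b_e(W')\|^2\ge\frac{\gamma^2\omega^2}{2048K^4}.
\]
Write a Gaussian context as $x=z+s\nu_e$, with $z$ standard Gaussian on $\nu_e^\perp$. Consider three conditions:
\begin{enumerate}
\item the projection of $z$ onto $\R^3$ is within $\tau$ of $z_e$;
\item $z$ is calm;
\item $z^\top\Sigma z\ge(p^2/50)\tr\Sigma$.
\end{enumerate}
The projection in the first condition is standard Gaussian on the plane $\R^3\cap\nu_e^\perp$, which contains $z_e$. That condition therefore has probability at least $\tau^2e^{-9/2}/2\ge p$. Each of the other two fails with probability at most $p/4$, the third by Fact~\ref{f:quad}. All three hold with probability at least $p/2$. Fix such a $z$.

\emph{Balancing the two ends.} Let $s_0$ be a median of $-\ip{b_e(W)}z$. For $W$ typical for $z$, we have $|\ip{b_e(W)}z|\le2\tau/\alpha_e\le4K\tau$. Hence $|s_0|\le4K\tau$. The function
\[
f(W)=\ip{w_i-w_j}{z+s_0\nu_e}=\alpha_e(W)\big(\ip{b_e(W)}z+s_0\big)
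\]
is affine in $W$, has median $0$, and satisfies $\E f^2\ge z^\top\Sigma z/(4K^2)$. A mean lies within one standard deviation of a median, so $\operatorname{Var}f\ge\frac12\E f^2$. The standard deviation of $f$ is therefore at least
\[
\varsigma:=\frac{p\gamma\omega}{1000K^3}.
\]
By Fact~\ref{f:lc}, each of the events $f>\eta\varsigma/2$ and $f<-\eta\varsigma/2$ has probability at least $(1-\eta)/2$.

Now let $|s-s_0|\le\eta\varsigma/4$. Then $|\ip{w_i-w_j}x-f(W)|\le\eta\varsigma/2$. So each of $i$ and $j$ beats the other at $x$ with probability at least $(1-\eta)/2$.

\emph{Excluding the other classes.} We have $|s|\le(4K+1)\tau$. For $W$ typical for $z$ and any class $k$,
\[
|\ip{w_k}x-\ip{w_k^0}{z_e}|\le\tau+\sqrt3\tau+2|s|\le11K\tau<\frac1{2K^2}.
\]
So both $i$ and $j$ beat all other classes. Each is thus the unique maximizer with probability at least $(1-\eta)/2-\eta'\ge1/2-\eta$, and $x$ is splitting.

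The admissible $s$ form an interval of length $\eta\varsigma/2$ inside $[-1,1]$, whose Gaussian measure is at least $\eta\varsigma/10$. The splitting contexts therefore have measure at least $p\eta\varsigma/20=\omega/\Gamma$.
\end{proof}

\subsection{The Adversary}

Put $\Gamma'=45KL\Gamma$, so that $\log_2\Gamma'\lesssim\ln(KL)$, and let
\[
M=\big\lfloor\min\{T/2,\ D\log_2(N/\Gamma')\}\big\rfloor.
\]
It suffices to prove $\E\Reg_T\ge(M-2)/2$, and we may assume $M\ge1$. Then $N\ge\Gamma'\ge4$, so $N\le2T/(\sigma d)$. Also $M\le\frac32DL$.

The adversary maintains the set $V$ of those $W\in V_0$ for which every past label is the unique maximizer. This set is convex. Let $S$ and $I$ be its splitting and idle contexts. Set $q=\min\{1,\mu_d(S)/\sigma\}$ if fewer than $M$ splitting contexts have been played, and $q=0$ otherwise.
\begin{itemize}
\item With probability $q$, draw $x_t$ uniformly from $S$. Choose $y_t$ by a fair coin between two labels with $P_V(y\mid x_t)\ge1/2-\eta$.
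\item Otherwise draw $x_t$ uniformly from $I$, and give it its most likely label.
\end{itemize}
The density relative to $\mu_d$ is at most $1/\sigma$ on $S$. By Lemma~\ref{lem:split} it is at most $2\le1/\sigma$ on $I$. So the adversary is $\sigma$-smooth.

Since $4\eta M\le\frac32D$ and $2\eta'T\le d/(4K)\le D/2$, at all times
\[
\omega^D\ge(1/2-\eta)^M(1-\eta')^T\ge2^{-M}e^{-4\eta M-2\eta'T}\ge2^{-M}e^{-2D}.
\]
In particular $V$ stays nonempty, so the adversary is realizable. Moreover $\omega\ge e^{-2}\Gamma'/N$, and Lemma~\ref{lem:split} gives
\[
\frac{\mu_d(S)}\sigma\ge\frac{45KL}{e^2\sigma N}\ge\frac{3KdL}T\ge\frac{2M}T.
\]
As $2M/T\le1$, we have $q\ge2M/T$ until $M$ splitting contexts have been played.

The number of splitting rounds therefore stochastically dominates $\min\{M,Y\}$, where $Y\sim\operatorname{Bin}(T,2M/T)$. Chebyshev's inequality gives $\PP(Y<M)\le2/M$, so this number has expectation at least $M-2$. In each splitting round the label is a fresh fair coin, and any learner errs with probability at least $1/2$. Hence $\E\Reg_T\ge(M-2)/2$. \qed

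\end{document}
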